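\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\clip}{clip}
\def\PPAD{\textup{\textsf{PPAD}}}

\begin{document}

\title{On Quasi-strict Equilibria, Morse Theory, and\\ the Stability of Equilibrium Components in Bimatrix Games}
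\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norde proved that every bimatrix game has a quasi-strict Nash equilibrium, and Hansen and Nie recently showed that finding one is $\PPAD$-complete. We show that quasi-strict equilibria are the critical points of a Morse theory for arbitrary, possibly degenerate, bimatrix games. Each component of equilibria carries cohomology groups that are computed by a complex with one generator for every quasi-strict pair of supports. The degree of the generator is its \emph{defect}, which for positive payoffs is the difference between the ranks of the two payoff submatrices. The index of the component is the pairing of two classes, one for each player.

We use this to study \emph{stability for one player}, meaning survival under all small perturbations of that player's payoffs, including those that depend on the actions of additional players. Every component that is stable for a player contains a quasi-strict equilibrium. A convex component has nonzero index if and only if it is stable for each player separately. Finally, there is a component that is stable for player~2 and whose quasi-strict equilibria all have defect~$k$ if and only if the $k$th stable homotopy group of spheres is nonzero. Thus $k=0,1,2,3,6$ are possible, while $k=4,5$ are not.
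\end{abstract}

\section{Introduction}
A nondegenerate bimatrix game has an odd number of Nash equilibria, by the theorem of Lemke and Howson~\cite{LH64}. Shapley~\cite{Sha74} refined this by giving every equilibrium an \emph{index} $\pm1$, in such a way that the indices add up to~$1$. All equilibria of such a game are \emph{quasi-strict} in the sense of Harsanyi~\cite{Har73}: the pure strategies that a player uses are exactly that player's pure best responses. Many games of interest are degenerate, however, and strategic forms of extensive form games typically are. Their equilibria come in finitely many connected components~\cite{KM86}. The index is then an integer attached to a whole component, and a component need not contain any quasi-strict equilibrium.

Norde~\cite{Nor99} proved that some component always does. Hansen and Nie~\cite{HN26} found a much shorter proof, based on the face posets of the two best-response subdivisions, and used it to place the search problem in $\PPAD$. These results leave open which components contain quasi-strict equilibria, how many of them there must be, and what they have to do with robustness. In this paper we show that they control the local topology of the equilibrium conditions, in the way that the critical points of a Morse function control the topology of a manifold.

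We assume throughout that all entries of the payoff matrices $A$ and $B$ are positive, which can be arranged by adding a constant. If a quasi-strict equilibrium has supports $I$ and $J$, we call $(I,J)$ a \emph{quasi-strict support pair}. The \emph{defect} of the pair, and of the equilibrium, is
\[
    \dfc(I,J)=\rank B_{IJ}-\rank A_{IJ}.
\]
More generally, call $(I,J)$ \emph{feasible} if there is an equilibrium at which $I$ and $J$ contain the supports and consist of best responses. The feasible pairs of a component $K$ span a cochain complex $C_2(K)$, graded by $|I|-|J|$, whose differential adds a row or deletes a column. Exchanging the players gives the dual complex $C_1(K)$. Breaking the ties of player~$i$ alone defines a canonical class $\alpha_i(K)\in H^0(C_i(K))$. Precise definitions are given in \Cref{sec:morse}. Our first result is the following.

\begin{restatable}{theorem}{morse}
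\label{thm:morse}
Let $K$ be a component of the Nash equilibria of a bimatrix game.
\begin{enumerate}
\item $C_2(K)$ is chain homotopy equivalent to a complex of free abelian groups with exactly one generator for each quasi-strict support pair $(I,J)$ of $K$, in degree $\dfc(I,J)$. The same holds for $C_1(K)$, with degree $-\dfc(I,J)$.
\item The index of $K$ is $\langle\alpha_1(K),\alpha_2(K)\rangle$.
\end{enumerate}
\end{restatable}

The first part gives Morse inequalities: $K$ has at least as many quasi-strict support pairs of defect $k$ as are needed to generate $H^k(C_2(K))$. Together, the two parts extend Shapley's theorem to degenerate games, with the index carried by the quasi-strict equilibria. In particular, every component of nonzero index contains a quasi-strict equilibrium of defect~$0$, which implies Norde's theorem. For the proof we combine the two best-response subdivisions in one complex and filter it in two ways. One filtration gives $C_2(K)$. In the other, everything cancels at an equilibrium where some best response is unused.

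Our second result gives the strategic meaning of the two classes. We say that $K$ is \emph{stable for player~2} if an equilibrium remains near $K$ whenever the payoffs of player~2 are perturbed slightly and those of player~1 are left alone. The perturbation may depend on the actions of additional players, whose own payoffs are arbitrary (\Cref{def:stable}). Stability for player~1 is defined symmetrically. Let $\pi_k^s$ denote the $k$th stable homotopy group of spheres, with $\pi_k^s=0$ for $k<0$.

\begin{restatable}{theorem}{stability}
\label{thm:stability}
Let $K$ be a component of the Nash equilibria of a bimatrix game.
\begin{enumerate}
\item If $\alpha_2(K)\neq0$, then $K$ is stable for player~2. The converse holds if $K$ contains no quasi-strict equilibrium of positive defect.
\item If $K$ is stable for player~2, then it contains a quasi-strict equilibrium whose defect $k$ satisfies $\pi_k^s\ne0$.
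\end{enumerate}
The same statements hold for player~1, with $\alpha_1(K)$ in place of $\alpha_2(K)$ and all defects negated.
\end{restatable}

Thus a component without quasi-strict equilibria can be destroyed through the payoffs of either player alone. The proof describes the component by the zeros of a linear map, determined by $B$, on a simplicial complex, determined by $A$. \Cref{thm:morse} then tells us which of the groups containing the obstructions to removing these zeros can be nonzero. Two additional players suffice for every perturbation that we construct.

Govindan and Wilson~\cite{GW05} showed that nonzero index is equivalent to uniform hyperstability, a strong form of robustness under simultaneous perturbations of all payoffs. For a large class of components we find that it can be tested one player at a time.

\begin{restatable}{theorem}{separate}
\label{thm:separate}
Suppose that a component $K$ of a bimatrix game has at most one quasi-strict support pair, as is the case when $K$ is convex. Then $K$ has nonzero index if and only if it is stable for player~1 and stable for player~2.
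\end{restatable}

This covers all components of two-player extensive form games with perfect recall and generic payoffs. It fails for components with two quasi-strict support pairs (\Cref{ex:separate}).

Our last result shows that the homotopy groups in \Cref{thm:stability} give the exact answer.

\begin{restatable}{theorem}{spheres}
\label{thm:spheres}
Let $k$ be an integer. There is a bimatrix game with a component that is stable for player~2, and all of whose quasi-strict equilibria have defect $k$, if and only if $\pi_k^s\neq0$. In that case the payoffs can be chosen rational and the component convex.
\end{restatable}

Among $0\le k\le 13$, such a component therefore exists precisely when $k\notin\{4,5,12\}$~\cite{Tod62}. For $k\geq1$ it has index zero, and its stability is not detected by $\alpha_2$. The case $k=1$ comes from the Hopf map.

\subsection{Related work}
The relations between quasi-strictness, regularity and robustness for a single equilibrium of a bimatrix game go back to Jansen~\cite{Jan81}; see also~\cite[Chapter~3]{vD91}. By \Cref{eq:defect} below, the defect measures the failure of the dimension relation that Bohnenblust, Karlin and Shapley~\cite{BKS50} and Gale and Sherman~\cite{GS50} proved for zero-sum games. From Hansen and Nie~\cite{HN26} we take the idea of comparing the two best-response subdivisions through their sets of supports and best responses.

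The closest precedent for our index formula is due to Pahl and Pimienta~\cite{PP24}. For generic two-player extensive form games they decompose the index of a component into a product of indices of auxiliary games, and they show that hyperstability is equivalent to nonzero index. \Cref{thm:morse} needs no genericity, and the product becomes a pairing between groups that may have rank greater than one. Other recent work on the index includes an algebraic method for mixed equilibria by Pahl~\cite{Pah26} and the complexity of finding an equilibrium of positive index by Kontogiannis, Panageas, Pollatos and Yan~\cite{KPPY26}.

Testing a solution by embedding the game in one with more players is the idea of the small worlds axiom of Mertens~\cite{Mer92}, who also compared homotopical and homological definitions of stability~\cite{Mer91}. Govindan and Wilson~\cite{GW08} characterized their metastable sets by maps that remain essential under suspension, and our \Cref{prop:criterion} is an analogue of this. Those notions perturb all players. Some enlargement of the class of perturbations is needed in \Cref{thm:separate}, since Hauk and Hurkens~\cite{HH02} found an outside option component of index zero that survives all small changes of $(A,B)$. Accordingly, we do not claim our necessary conditions for perturbations of the matrix $B$ alone.

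Several of our tools are standard. The cancellation in \Cref{lem:reduction} is of the kind studied in discrete and algebraic Morse theory~\cite{For98,Sko06}. The relation between robust zeros and extensions of maps into spheres is developed by Franek and Kr\v{c}\'al~\cite{FK15}. Simulating gates by auxiliary players goes back to Bubelis~\cite{Bub79} and is central in~\cite{DGP09}. The game in \Cref{sec:spheres} combines an imitation game~\cite{MT10} with the encoding of maximum gates by complementarity, as used by Mehta~\cite{Meh14}.

\section{Preliminaries}
We write $\Delta_m$ for the simplex of probability vectors in $\RR^m$, $\one$ for an all-ones vector, $\|\cdot\|$ for the maximum norm, and $\clip(a)=\min\{1,\max\{0,a\}\}$. Cohomology has integer coefficients unless others are shown.

\begin{definition}[Bimatrix games and quasi-strict equilibria]
A bimatrix game is a pair $(A,B)$ of real $m\times n$ matrices, which we take to have positive entries. Its rows and columns are indexed by disjoint sets $M$ and $N$. For $x\in\Delta_m$ and $y\in\Delta_n$, put
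\[
BR_1(y)=\argmax_{i\in M}\,(Ay)_i,\qquad BR_2(x)=\argmax_{j\in N}\,(B^\top x)_j.
\]
The pair $(x,y)$ is a Nash equilibrium if $\supp x\subseteq BR_1(y)$ and $\supp y\subseteq BR_2(x)$. It is quasi-strict if both inclusions are equalities. A component is a connected component of the set of Nash equilibria. The game is nondegenerate if no mixed strategy has more pure best responses than the size of its support.
\end{definition}

We use the following description of the index; see~\cite{Sha74,GW97,vS21}.

\begin{proposition}
\label{prop:index}
In a nondegenerate game, an equilibrium with supports $I,J$ is quasi-strict, satisfies $|I|=|J|$, and has index
\[
(-1)^{|I|+1}\sgn(\det A_{IJ}\det B_{IJ})\in\{-1,1\}.
\]
Let $K$ be a component of an arbitrary game, and let $U$ be a closed neighborhood of $K$ that meets no other component. In every sufficiently close nondegenerate game, the indices of the equilibria in $U$ have the same sum, denoted $\ind(K)$. The indices of all components add up to~$1$.
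\end{proposition}

\begin{example}
\label{ex:game}
Let
\[
A=\begin{pmatrix}1&2&1\\1&1&2\end{pmatrix},\qquad
B=\begin{pmatrix}2&2&1\\3&2&4\end{pmatrix}.
\]
Row~2 and column~3 form a strict equilibrium, of index~$1$. The remaining equilibria form one component $K$, which therefore has index~$0$. It is the union of two segments,
\[
K=\{x_2\le\tfrac12,\ y_1=1\}\cup\{x_1=1,\ y_3=0\}.
\]
Its quasi-strict support pairs are $(\{1,2\},\{1\})$ and $(\{1\},\{1,2\})$, both of defect~$0$.
\end{example}

\begin{definition}[Stability for one player]
\label{def:stable}
An $\eps$-extension of $(A,B)$ for player~2 is a finite strategic form game with at least two players, in which players~1 and~2 have action sets $M$ and $N$, and which has the following property. At every pure profile in which these two players choose $i$ and $j$, player~1 receives exactly $A_{ij}$ and player~2 receives an amount within $\eps$ of $B_{ij}$.

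A component $K$ is stable for player~2 if for every neighborhood $U$ of $K$ there is $\eps>0$ such that every $\eps$-extension for player~2 has a Nash equilibrium whose first two strategies form a point of $U$.
\end{definition}

Next we recall what we need from obstruction theory; see~\cite[Chapter~8]{Spa66}. Let $o$ be a generator of $H^q(\RR^q,\RR^q\setminus\{0\})$, and let $\mathbb S^{q-1}$ be the Euclidean unit sphere in $\RR^q$. By the Freudenthal suspension theorem, the groups $\pi_{q-1+k}(\mathbb S^{q-1})$ with $q\ge k+3$ are identified with each other by suspension. Their common value is $\pi_k^s$, and $\pi_0^s=\ZZ$.

\begin{proposition}
\label{prop:obstruction}
Let $(Z,Z_0)$ be a pair of compact polyhedra, let $q\geq3$, and let $f\colon Z\to\RR^q$ be continuous and without zeros on $Z_0$. If $f|_{Z_0}$ extends to a continuous map $Z\to\RR^q\setminus\{0\}$, then $f^*o=0$ in $H^q(Z,Z_0)$. Conversely, such an extension exists if $f^*o=0$ and
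\[
H^{q+k}\bigl(Z,Z_0;\pi_{q-1+k}(\mathbb S^{q-1})\bigr)=0\qquad\text{for all }k\ge1.
\]
\end{proposition}

Finally, a \emph{circuit} with input vector $\xi$ consists of gates
\[
z_a=\max\{0,\ell_a(\xi,z_1,\dots,z_{a-1})\},\qquad a=1,\dots,r,
\]
and an output $L(\xi,z)$, where the maps $\ell_a$ and $L$ are affine. It is \emph{homogeneous} if they are linear.

\begin{lemma}
\label{lem:circuits}
Every continuous map from a compact subset of a Euclidean space to $\RR^q$ is a uniform limit of circuits with rational coefficients. If the subset is the unit sphere, the circuits may be taken homogeneous.
\end{lemma}

\begin{proof}
We may treat each output coordinate separately. In both cases the functions computed by circuits with real coefficients form a vector space that is closed under maxima. For distinct points $\xi,\xi'$ of the domain there is an affine function that is positive at $\xi$ and negative at $\xi'$. On the sphere, the inner product with $\xi-\xi'$ is a linear one. Taking positive parts shows that any two values can be prescribed at $\xi$ and $\xi'$. The lattice version of the Stone--Weierstrass theorem gives density, and the coefficients can then be approximated by rationals.
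\end{proof}

\section{Morse theory of quasi-strict equilibria in bimatrix games}
\label{sec:morse}
Let $E=M\cup N$, ordered with the rows first, and write $\bar S=E\setminus S$. Define the regrets
\[
s_i(y)=\max_{h\in M}(Ay)_h-(Ay)_i,\qquad t_j(x)=\max_{h\in N}(B^\top x)_h-(B^\top x)_j,
\]
and the nonnegative vectors $u(x)=(x,t(x))$ and $v(y)=(s(y),y)$ in $\RR^E$. Then $(x,y)$ is an equilibrium exactly when $u(x)$ and $v(y)$ have disjoint supports. It is quasi-strict exactly when these supports partition $E$.

We identify a pair $(I,J)$ with the set $S=I\cup(N\setminus J)$, and consider the polytopes
\begin{align*}
X_S&=\{x\in\Delta_m:\supp u(x)\subseteq S\}=\{x:\supp x\subseteq I,\ J\subseteq BR_2(x)\},\\
Y_{\bar S}&=\{y\in\Delta_n:\supp v(y)\subseteq\bar S\}=\{y:\supp y\subseteq J,\ I\subseteq BR_1(y)\}.
\end{align*}
The set $S$ is \emph{feasible} if both are nonempty. In that case $X_S\times Y_{\bar S}$ is a convex set of equilibria, so it lies in one component. Let $\cS(K)$ be the family of feasible sets for which this component is $K$. If $S\subseteq S'$ are both feasible, then both products contain $X_S\times Y_{\bar S'}$. Hence
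\begin{equation}
\label{eq:nested}
\text{nested feasible sets belong to the same family }\cS(K).
\end{equation}

Let $\Lambda$ be the exterior algebra of $\ZZ^E$, with basis $(e_S)_{S\subseteq E}$ and differential $\delta c=\omega\wedge c$, where $\omega=\sum_{a\in E}e_a$. We give $e_S$ the degree $|S|-n=|I|-|J|$. The elements $e_S$ with $X_S\ne\varnothing$ span a subcomplex. Those that also have $Y_{\bar S}=\varnothing$ span a smaller subcomplex. The quotient has the feasible sets as a basis, and by \eqref{eq:nested} it is a direct sum over the components.

\begin{definition}[The complexes of a component]
$C_2(K)$ is the summand with basis $\{e_S:S\in\cS(K)\}$. Exchanging the players gives the complex $C_1(K)$ with basis $\{e_{\bar S}:S\in\cS(K)\}$, where $e_{\bar S}$ has degree $|\bar S|-m=|J|-|I|$. In both complexes, the differential multiplies by $\omega$ and discards the terms outside the basis.
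\end{definition}

For $c'\in C_1^{-k}(K)$ and $c\in C_2^k(K)$, define $\langle c',c\rangle\in\ZZ$ by
\[
c'\wedge c=-\langle c',c\rangle\,e_E.
\]
This pairing is perfect. We have $(\omega\wedge c')\wedge c=\pm\,c'\wedge(\omega\wedge c)$, and discarded terms contribute nothing to the coefficient of $e_E$ on either side. Thus $C_1(K)$ is the dual complex of $C_2(K)$, up to signs depending only on the degree, and the pairing passes to cohomology.

\begin{example}
The component $K$ of \Cref{ex:game} has six feasible pairs. Omitting braces, they are $(1,12)$ in degree~$-1$; $(1,1)$, $(1,2)$, $(12,12)$ and $(12,13)$ in degree~$0$; and $(12,1)$ in degree~$1$. The complex $C_2(K)$ is $\ZZ\to\ZZ^4\to\ZZ$, and its cohomology is $\ZZ^2$, in degree~$0$. This matches the two quasi-strict support pairs of defect~$0$. Note that the degree of such a pair in $C_2(K)$ can differ from its defect.
\end{example}

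As in~\cite{HN26}, the nonempty faces of the best-response regions form polyhedral complexes $\mathcal C_m$ on $\Delta_m$ and $\mathcal C_n$ on $\Delta_n$. On the relative interior of a cell $F\in\mathcal C_m$, the support of $u$ is a constant set $\lambda(F)$. We have $F=X_{\lambda(F)}$, and $X_S$ is the union of the cells with $\lambda(F)\subseteq S$. Likewise, let $\mu(G)$ be the support of $v$ on the relative interior of $G\in\mathcal C_n$. Both $\lambda$ and $\mu$ preserve inclusion.

Quasi-strict support pairs $S=(I,J)$ correspond bijectively to pairs of cells with $\lambda(F)=S$ and $\mu(G)=\bar S$. For such a pair, $\relint F$ is open in the affine space
\[
\{x\in\RR^I: B_{IJ}^\top x\in\RR\one,\ \one^\top x=1\}.
\]
Since payoffs are positive, $\one$ lies in the image of $B_{IJ}^\top$. Hence $\dim F=|I|-\rank B_{IJ}$, and similarly $\dim G=|J|-\rank A_{IJ}$. We obtain
\begin{equation}
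\label{eq:defect}
\dfc(I,J)=(|I|-\dim F)-(|J|-\dim G).
\end{equation}
In particular, the defect does not depend on the constants used to make the payoffs positive.

\begin{lemma}
\label{lem:reduction}
$C_2(K)$ is chain homotopy equivalent to a complex of free abelian groups with one generator of degree $\dfc(I,J)$ for each quasi-strict support pair $(I,J)$ of $K$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the cellular chain complex of $\mathcal C_m$, with $F$ placed in degree $-\dim F$. Let $\mathcal Y$ be the cellular cochain complex of $\mathcal C_n$, with $G$ in degree $\dim G$. The complex $\mathcal X\otimes\Lambda\otimes\mathcal Y$ has a basis of triples $(F,S,G)$. Each term of the differential of a triple replaces $F$ by one of its facets, or adds an element to $S$, or replaces $G$ by a cell of which it is a facet.

Consequently the triples with $\lambda(F)\subseteq S$ span a subcomplex, and those that also satisfy $S\cap\mu(G)\ne\varnothing$ span a smaller one. The quotient has as its basis the triples with
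\begin{equation}
\label{eq:triples}
\lambda(F)\subseteq S\subseteq E\setminus\mu(G).
\end{equation}
Each such $S$ is feasible. By \eqref{eq:nested}, the triples with $S\in\cS(K)$ span a direct summand $T$. We compute $T$ in two ways.

First, let $T'$ be the analogous summand of a subquotient of $\Lambda\otimes\mathcal Y$, obtained by replacing the condition $\lambda(F)\subseteq S$ with $X_S\neq\varnothing$. Its basis consists of the pairs $(S,G)$ with $S\in\cS(K)$ and $S\cap\mu(G)=\varnothing$. Consider the augmentation $\mathcal X\to\ZZ$, which sends every vertex to $1$, and the map $\ZZ\to\mathcal Y$, which sends $1$ to the sum of all vertices. They respect the subcomplexes involved, and so induce chain maps
\[
T\longrightarrow T'\longleftarrow C_2(K).
\]
Filter all three complexes by $|S|$. On the graded piece belonging to $S$, the maps are, up to a shift,
\[
C_*(X_S)\otimes C^*(Y_{\bar S})\longrightarrow C^*(Y_{\bar S})\longleftarrow\ZZ,
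\]
where $C_*$ and $C^*$ denote cellular chains and cochains. These induce isomorphisms in cohomology, because $X_S$ and $Y_{\bar S}$ are nonempty and convex. By the five lemma, so do the original maps. All three complexes are free and of finite rank, so $T$ is chain homotopy equivalent to $C_2(K)$.

Second, filter $T$ by $\dim G-\dim F$. The only terms of the differential that do not increase this quantity are those that change $S$. The graded pieces are therefore direct sums of complexes $T_{F,G}$, one for each pair of cells with $F\times G\subseteq K$, spanned by all sets $S$ satisfying \eqref{eq:triples}. Put
\[
D=E\setminus(\lambda(F)\cup\mu(G)).
\]
This is the set of unused best responses on $\relint F\times\relint G$. Up to a shift and signs of basis elements, $T_{F,G}$ is the augmented cochain complex of the simplex with vertex set $D$. It is acyclic if $D\neq\varnothing$. If $D=\varnothing$, the pair is quasi-strict and $T_{F,G}$ has a single generator. Its degree is $-\dim F+|I|-|J|+\dim G$, which is the defect by \Cref{eq:defect}.

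Each stage of this filtration is the mapping cone of a chain map from a shifted graded piece to the preceding stage. Replacing the source and target by homotopy equivalent complexes does not change the chain homotopy type of a mapping cone. By induction we may thus replace every graded piece by its cohomology, which is free. The resulting complex has the stated generators.
\end{proof}

We now give $C_2(K)$ a geometric meaning. For $S\subseteq E$, let $\sigma_S$ be the simplex of probability vectors $u=(x,t)\in\RR^M\times\RR^N$ supported in $S$. The family
\[
\Sigma=\{S\subseteq E:Y_{\bar S}\ne\varnothing\}
\]
is closed under subsets and depends only on $A$. Let $|\Sigma|$ be the union of its simplices. Put $\pr(z)=(z_1-z_n,\dots,z_{n-1}-z_n)$, and define a linear map, depending only on $B$, by
\[
\psi(x,t)=\pr(B^\top x+t)\in\RR^{n-1}.
\]
For a nonnegative vector $x\neq0$ we write $\hat x=x/\one^\top x$.

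Let $S=(I,J)\in\Sigma$, so that $J\neq\varnothing$. If $(x,t)\in\sigma_S$ is a zero of $\psi$, then $B^\top x+t$ is a multiple of $\one$ and $t$ vanishes on $J$. This forces $x\ne0$ and $\hat x\in X_S$. Conversely, if $x\in X_S$, then a positive multiple of $u(x)$ is a zero of $\psi$ in $\sigma_S$. Thus $S\in\Sigma$ is feasible exactly when $\psi$ has a zero in $\sigma_S$.

Fix $\rho_0>0$ such that $\|\psi\|>\rho_0$ on $\sigma_S$ for every infeasible $S\in\Sigma$. For $0<\rho\le\rho_0$, set
\[
Z_{\rho,S}=\sigma_S\cap\{\|\psi\|\le\rho\},\qquad
Z_\rho=\bigcup_{S\in\cS(K)}Z_{\rho,S},\qquad
\partial Z_\rho=Z_\rho\cap\{\|\psi\|=\rho\}.
\]
Every point of $|\Sigma|$ with $\|\psi\|\le\rho$ has feasible support. By \eqref{eq:nested}, it lies in $Z_\rho$ exactly when its support belongs to $\cS(K)$. The compact sets $Z_\rho$ of different components are therefore disjoint, and $Z_\rho\setminus\partial Z_\rho$ is open in $|\Sigma|$.

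\begin{lemma}
\label{lem:geometric}
$(Z_\rho,\partial Z_\rho)$ is a relative cell complex whose cellular cochain complex is $C_2(K)$, with degrees raised by $n-1$. In particular, for every abelian group $\Gamma$,
\[
H^{n-1+k}(Z_\rho,\partial Z_\rho;\Gamma)\cong H^k(C_2(K)\otimes\Gamma).
\]
\end{lemma}

\begin{proof}
For $S\in\cS(K)$, the simplex $\sigma_S$ contains a zero of $\psi$. Hence $Z_{\rho,S}$ is a polytope of dimension $|S|-1$, with relative interior $\relint\sigma_S\cap\{\|\psi\|<\rho\}$. These relative interiors partition $Z_\rho\setminus\partial Z_\rho$. The facets of $Z_{\rho,S}$ that are not contained in $\partial Z_\rho$ are the polytopes $Z_{\rho,S\setminus\{a\}}$ with $S\setminus\{a\}$ feasible. Orient each cell by the order of $E$. The incidence numbers are then those of the simplices, and the simplicial coboundary is multiplication by $\omega$.
\end{proof}

To define the class $\alpha_2(K)$, give player~2 a small bonus $p_j$ for using column $j$. Let $B'=B+\one p^\top$, which is still positive, and consider the matrix
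\[
\Psi_p=\begin{pmatrix}B'^\top&\mathrm{Id}_n\end{pmatrix},
\]
with columns indexed by $E$. Call $p$ \emph{generic} if $\one$ is not a nonnegative combination of fewer than $n$ of these columns. Equivalently, no $x\in\Delta_m$ has more than $|\supp x|$ best responses under $B'$. If a strategy with support $I$ has best responses $J$, then $p_J$ lies in $\RR\one-B_{IJ}^\top\Delta_{|I|}$, a set of dimension at most $|I|$. So every $p$ outside a finite union of proper affine subspaces is generic.

For generic $p$ and $|S|=n$, let
\[
c_2(S)=\begin{cases}
\sgn\det(\Psi_p)_S&\text{if $\one$ is a nonnegative combination of the columns in $S$},\\
0&\text{otherwise}.
\end{cases}
\]
In the first case the columns are independent and all coefficients are positive, by genericity and Carath\'eodory's theorem.

\begin{lemma}
\label{lem:class}
For all sufficiently small generic $p$, the sum of $c_2(S)e_S$ over $S\in\cS(K)$ with $|S|=n$ is a cocycle. Its class $\alpha_2(K)\in H^0(C_2(K))$ does not depend on $p$. For every $\rho\leq\rho_0$ it corresponds to $\psi^*o\in H^{n-1}(Z_\rho,\partial Z_\rho)$, for a suitable choice of the generator $o$.
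\end{lemma}

\begin{proof}
Let $2\|p\|<\rho$ and $\psi_p=\pr\circ\Psi_p$. Then $\|\psi_p-\psi\|<\rho$ on every simplex. So $\psi_p$ and $\psi$ are homotopic as maps $(Z_\rho,\partial Z_\rho)\to(\RR^{n-1},\RR^{n-1}\setminus\{0\})$, and all zeros of $\psi_p$ in $\sigma_S$ lie in $Z_{\rho,S}$.

A point $u\in\sigma_S$ is a zero of $\psi_p$ exactly when $\Psi_pu$ is a positive multiple of $\one$. By genericity there are no zeros on cells of dimension less than $n-1$. Hence $\psi^*o$ is represented by the cellular cocycle that assigns to each $(n-1)$-cell the degree of $\psi_p$ at $0$ on that cell. If $c_2(S)=0$, there is no zero. Otherwise there is exactly one zero $u$, and it is interior. A basis $w_1,\dots,w_{n-1}$ of the tangent space of $\sigma_S$ is positively oriented when $\det(u,w_1,\dots,w_{n-1})>0$ in $\RR^S$. For such a basis,
\[
\sgn\det(\one,\Psi_pw_1,\dots,\Psi_pw_{n-1})=\sgn\det(\Psi_p)_S=c_2(S).
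\]
The left side is the local degree of $\psi_p$, up to a sign depending only on $n$, which we absorb into $o$. Taking $\rho=\rho_0$ proves independence of $p$. For smaller $\rho$ we use a smaller $p$.
\end{proof}

Symmetrically, a small generic $p'\in\RR^m$ gives $A'=A+p'\one^\top$ and $\Phi_{p'}=\begin{pmatrix}\mathrm{Id}_m&A'\end{pmatrix}$. These define signs $c_1(\bar S)$ and a class $\alpha_1(K)\in H^0(C_1(K))$.

\morse*

\begin{proof}
The first part is \Cref{lem:reduction}, applied also with the players exchanged.

For the second part, choose small generic $p$ and $p'$, so that $(A',B')$ is nondegenerate. A pair $S=(I,J)$ with $|I|=|J|\ge1$ is the support pair of an equilibrium of $(A',B')$ exactly when $c_1(\bar S)c_2(S)\ne0$, and the equilibrium is then unique. As $p,p'\to0$, every limit point of equilibria with support pair $S$ lies in $X_S\times Y_{\bar S}$. There are finitely many sets $S$. Hence, for small $p$ and $p'$, the equilibria of $(A',B')$ near $K$ are exactly those whose support pair lies in $\cS(K)$.

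It remains to compare signs. Fix such an $S$. Form a square matrix by placing $\Phi_{p'}$, with its columns in $S$ replaced by zero, above $\Psi_p$, with its columns in $\bar S$ replaced by zero. Moving the columns in $\bar S$ to the front makes it block diagonal. Its determinant therefore has sign
\[
-\langle e_{\bar S},e_S\rangle\,c_1(\bar S)\,c_2(S).
\]
On the other hand, its columns in $M\setminus I$ and $N\setminus J$ are the corresponding columns of the identity matrix. The determinant thus equals
\[
\det\begin{pmatrix}0&A'_{IJ}\\(B'_{IJ})^\top&0\end{pmatrix}=(-1)^{|I|}\det A'_{IJ}\det B'_{IJ}.
\]
By \Cref{prop:index}, the equilibrium has index $\langle c_1(\bar S)e_{\bar S},\,c_2(S)e_S\rangle$. Summing over $S\in\cS(K)$ gives $\ind(K)=\langle\alpha_1(K),\alpha_2(K)\rangle$.
\end{proof}

\section{Stability of components for one player}
\label{sec:stability}
We first translate \Cref{def:stable} into a property of $\psi$. Additional players will correspond to additional coordinates.

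\begin{definition}[Stably essential maps]
Let $Z$ be a compact metric space and let $f\colon Z\to[-\rho,\rho]^q$ be continuous. For $d\geq0$, put
\[
Z^d=Z\times[-\rho,\rho]^d,\qquad f^d(z,w)=(f(z),w),\qquad\partial Z^d=\{\|f^d\|=\rho\}.
\]
The map $f$ is stably essential if, for every $d$, every continuous map $Z^d\to\RR^{q+d}$ that agrees with $f^d$ on $\partial Z^d$ has a zero.
\end{definition}

\begin{lemma}
\label{lem:solve}
Let $f\colon Z\to[-\rho,\rho]^q$ be stably essential and let $W$ be a nonempty polytope. Let $\gamma\colon Z\times W\to\RR^q$ and $h\colon Z\times W\to W$ be continuous, with $\|\gamma\|<\rho$ everywhere. Then some $(z,w)$ satisfies $f(z)+\gamma(z,w)=0$ and $w=h(z,w)$.
\end{lemma}

\begin{proof}
After scaling we may assume $W\subseteq(-\rho,\rho)^d$. Extend $\gamma$ and $h$ to $Z^d$ by composing with a retraction of the cube onto $W$. There is $\rho'<\rho$ with $\|(\gamma,-h)\|\le\rho'$. Choose a continuous $\kappa\colon[0,\rho]\to[0,1]$ that is $1$ on $[0,\rho']$ and $0$ at $\rho$. The map $f^d+\kappa(\|f^d\|)\cdot(\gamma,-h)$ agrees with $f^d$ on $\partial Z^d$, so it has a zero. At this zero $\|f^d\|\le\rho'$, so $\kappa=1$. Both equations hold there, and $w=h(z,w)\in W$.
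\end{proof}

The next lemma turns a continuous perturbation into a finite game.

\begin{lemma}
\label{lem:finite}
Let $W$ be a box and let $U\subseteq\Delta_m\times\Delta_n$ be closed. Let $g\colon\Delta_m\times W\to[-\eps,\eps]^n$ and $h\colon\Delta_m\times W\to W$ be continuous. Suppose that the system
\begin{equation}
\label{eq:system}
w=h(x,w),\qquad\supp x\subseteq BR_1(y),\qquad\supp y\subseteq\argmax_{j\in N}\,(B^\top x+g(x,w))_j
\end{equation}
has no solution with $(x,y)\in U$. Then some four-player $\eps$-extension for player~2 has no equilibrium with $(x,y)\in U$.
\end{lemma}

\begin{proof}
We may assume $W=[0,1]^d$. For $\eta>0$, use \Cref{lem:circuits} to approximate $\bigl(h,\tfrac12(\one+g/\eps)\bigr)$ within $\eta$ by a circuit with input $(x,w)$. Rescale its gates so that their values on $\Delta_m\times W$ are at most~$1$. Let $\zeta\in[0,1]^R$ list the variables $w$, the gate variables, and $n$ further variables $b$. Require each gate variable to equal $\clip$ of its affine function, and $(w,b)$ to equal the clipped output. This gives equations
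\[
\zeta_a=\clip(\tau_a(x,\zeta)),\qquad a=1,\dots,R,
\]
with $\tau_a$ affine. In every solution the gates have their correct values, and so
\begin{equation}
\label{eq:approx}
\|w-h(x,w)\|\le\eta,\qquad\|\eps(2b-\one)-g(x,w)\|\le2\eps\eta.
\end{equation}

Let players~3 and~4 choose vectors $\beta,\beta'\in\{0,1\}^R$, respectively. Player~3 receives the number of coordinates in which they agree. Player~4 receives $\sum_a\beta'_a(\tau_a(x^i,\beta)-\beta_a)$, where $x^i$ is the unit vector of the row $i$ chosen by player~1. When column $j$ is chosen, player~1 receives $A_{ij}$ and player~2 receives $B_{ij}+\eps(2\beta_a-1)$, where $a$ is the position of $b_j$ in $\zeta$. This is an $\eps$-extension.

Consider an equilibrium, and let $\zeta$ be the expectation of $\beta$. If $\tau_a(x,\zeta)>\zeta_a$, then player~4 sets $\beta'_a=1$ with probability one, and hence $\zeta_a=1$. Likewise, $\tau_a(x,\zeta)<\zeta_a$ implies $\zeta_a=0$. Thus $\zeta$ solves the equations and \eqref{eq:approx} holds, while player~2 faces the payoff vector $B^\top x+\eps(2b-\one)$. If there were an equilibrium with $(x,y)\in U$ for every $\eta$, a limit point as $\eta\to0$ would solve \eqref{eq:system} with $(x,y)\in U$.
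\end{proof}

\begin{proposition}
\label{prop:criterion}
A component $K$ is stable for player~2 if and only if $\psi\colon Z_\rho\to[-\rho,\rho]^{n-1}$ is stably essential for all sufficiently small $\rho$.
\end{proposition}

\begin{proof}
Suppose first that the condition holds, and let $U$ be a neighborhood of $K$. As $\rho\to0$, the polytope $Z_{\rho,S}$ shrinks to the zero set of $\psi$ in $\sigma_S$, on which $x\ne0$ and $\hat x\in X_S$. We can therefore fix $\rho$ such that $\psi$ is stably essential on $Z_\rho$ and
\begin{equation}
\label{eq:near}
x\neq0\quad\text{and}\quad\{\hat x\}\times Y_{\bar S}\subseteq U\qquad\text{whenever }S\in\cS(K)\text{ and }(x,t)\in Z_{\rho,S}.
\end{equation}
Take any $\eps$-extension with $\eps<\rho/2$, and let $W$ be the set of mixed profiles of the additional players. The payoff vector of player~2 is $B^\top\hat x+g(\hat x,w)$, where $g$ is continuous and $\|g\|\le\eps$. Nash's map gives a continuous $h(\hat x,y,w)\in W$ such that $w=h(\hat x,y,w)$ exactly when every additional player plays a best response.

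For $u\in Z_\rho$, the function $y\mapsto u^\top v(y)$ is convex on $\Delta_n$. Its minimum is $0$, since $\supp u\in\Sigma$. For $\eta>0$, let $y_\eta(u)$ be the unique minimizer of $u^\top v(y)+\eta\,y^\top y$. It depends continuously on $u$, and $u^\top v(y_\eta(u))\le\eta$. By \Cref{lem:solve} there are $u=(x,t)\in Z_\rho$ and $w\in W$ with
\[
\psi(u)+(\one^\top x)\pr(g(\hat x,w))=0,\qquad w=h(\hat x,y_\eta(u),w).
\]
Let $(u,y,w)$ be a limit point of the triples $(u,y_\eta(u),w)$ as $\eta\to0$. Then $u^\top v(y)=0$, so $\supp x\subseteq BR_1(y)$ and $t$ vanishes on $\supp y$. The first equation says that $B^\top\hat x+g(\hat x,w)+t/\one^\top x$ is a multiple of $\one$. Since $t\geq0$, the strategy $y$ is a best response in the extension. Hence $(\hat x,y,w)$ is an equilibrium, and $(\hat x,y)\in U$ by \eqref{eq:near} with $S=\supp u$.

Conversely, suppose that the condition fails for arbitrarily small $\rho$. Let $U$ be a closed neighborhood of $K$ that meets no other component, let $0<\eps\le\frac12$, and put $P=1+\max_{i,j}B_{ij}$. Choose $\rho\leq\rho_0$ for which the condition fails and $2\rho(1+nP)\le\eps$. For some $d$, the restriction of $\psi^d$ to $\partial Z_\rho^d$ has an extension $\chi$ to $Z_\rho^d$ without zeros. After normalizing, $\|\chi\|=\rho$ everywhere. Define
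\[
(\gamma,-\theta)=\chi-\psi^d\ \text{ on }Z_\rho^d,\qquad(\gamma,\theta)=0\ \text{ elsewhere on }|\Sigma|\times\RR^d.
\]
These maps are continuous, since $Z_\rho^d$ is closed and $Z_\rho^d\setminus\partial Z_\rho^d$ is open. They have norm at most $2\rho$. By Tietze's theorem we extend them to $\sigma_E\times\RR^d$ with the same bound.

We apply \Cref{lem:finite} with the variables $(t,w)\in W=[0,P]^n\times[-2\rho,2\rho]^d$. For $x\in\Delta_m$, put
\[
\nu=1+\one^\top t,\qquad u=(x,t)/\nu,\qquad g(x,t,w)=\nu\cdot(\gamma(u,w),0)\in[-\eps,\eps]^n.
\]
Let $h(x,t,w)=(t',\theta(u,w))$, where $t'$ is the vector of regrets for the payoff vector $B^\top x+g(x,t,w)$. The choice of $P$ ensures that $h$ takes values in $W$.

Consider any solution of \eqref{eq:system}. Both players use best responses and $t=t'$, so $u^\top v(y)=0$ and $u\in|\Sigma|$. Moreover $\pr(B^\top x+g+t)=0$. Therefore
\[
\psi(u)+\gamma(u,w)=0,\qquad w-\theta(u,w)=0.
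\]
Since $\chi$ has no zeros, $(u,w)\notin Z_\rho^d$. So $\gamma$ and $\theta$ vanish at this point, which gives $w=0$, $\psi(u)=0$ and $u\notin Z_\rho$. It follows that $S=\supp u$ is feasible but does not belong to $\cS(K)$. As $(x,y)\in X_S\times Y_{\bar S}$, this pair lies in another component, and hence outside $U$. By \Cref{lem:finite}, some $\eps$-extension has no equilibrium with $(x,y)\in U$. Since $\eps$ was arbitrary, $K$ is not stable for player~2.
\end{proof}

\stability*

\begin{proof}
The pair $(Z_\rho^d,\partial Z_\rho^d)$ is the product of $(Z_\rho,\partial Z_\rho)$ with a $d$-cube relative to its boundary. Put $q=n-1+d$. \Cref{lem:geometric} and the suspension isomorphism give
\begin{equation}
\label{eq:suspension}
H^{q+k}(Z_\rho^d,\partial Z_\rho^d;\Gamma)\cong H^k(C_2(K)\otimes\Gamma).
\end{equation}
By \Cref{lem:class}, the class $(\psi^d)^*o$ corresponds to $\pm\alpha_2(K)$.

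A zero-free extension for one value of $d$ gives one for all larger values, by taking its product with an identity map. We may therefore restrict attention to $d\ge m+3$. The complex $C_2(K)$ vanishes in degrees above $m$, and $\pi_{q-1+k}(\mathbb S^{q-1})=\pi_k^s$ for $0\leq k\le m$.

If $\alpha_2(K)\ne0$, then \Cref{prop:obstruction} shows that $\psi$ is stably essential for every $\rho\le\rho_0$. By \Cref{prop:criterion}, $K$ is stable for player~2.

Now suppose that $K$ is stable for player~2. By \Cref{prop:criterion}, \Cref{prop:obstruction} and \eqref{eq:suspension}, either $\alpha_2(K)\ne0$, or $H^k(C_2(K)\otimes\pi_k^s)\ne0$ for some $k\ge1$. Chain homotopy equivalences are preserved by tensor products. So \Cref{lem:reduction} shows that $H^k(C_2(K)\otimes\Gamma)=0$ for every $\Gamma$, unless $K$ contains a quasi-strict equilibrium of defect $k$. In the first case $K$ therefore contains one of defect~$0$, and $\pi_0^s\neq0$. In the second case it contains one of defect $k\ge1$ with $\pi_k^s\ne0$. This proves the second part and the converse in the first part. The statements for player~1 follow by exchanging the players.
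\end{proof}

\separate*

\begin{proof}
Suppose that $K$ is convex and contains quasi-strict equilibria $(x,y)$ and $(x',y')$. Every row in $\supp x'$ is a best response at all interior points of the segment joining them. By continuity it lies in $BR_1(y)=\supp x$. By symmetry the two equilibria have the same support pair. So convex components satisfy the hypothesis.

If $\ind(K)\ne0$, then both classes are nonzero by \Cref{thm:morse}, and $K$ is stable for each player by \Cref{thm:stability}.

Conversely, let $K$ be stable for each player. By \Cref{thm:stability} it has a quasi-strict support pair of defect at least~$0$ and one of defect at most~$0$. These coincide, so the defect is $0$. The same theorem then shows that $\alpha_1(K)$ and $\alpha_2(K)$ are nonzero. By \Cref{thm:morse}, $C_2(K)$ is chain homotopy equivalent to a single copy of $\ZZ$ in degree~$0$. Since $C_1(K)$ is its dual, the two groups $H^0(C_i(K))$ can be identified with $\ZZ$ so that the pairing becomes multiplication. Thus $\ind(K)$ is a product of two nonzero integers.
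\end{proof}

To see that the theorem applies to a two-player extensive form game with perfect recall and generic payoffs, recall that all equilibria in a component $K$ of such a game induce the same distribution on terminal nodes~\cite{KW82,KM86}. Two of them, $(x,y)$ and $(x',y')$, therefore prescribe the same behavior at every information set that is reached. Hence $(x,y')$ induces that distribution too. It gives each player the best-response payoff, so it is an equilibrium. The product of the convex hulls of the two projections of $K$ then consists of equilibria, and so it equals $K$.

\begin{example}
\label{ex:separate}
The component $K$ of \Cref{ex:game} has two quasi-strict support pairs and index~$0$. It contains the equilibrium $x=(\frac34,\frac14)$, $y=(1,0,0)$, at which player~2 has a unique best response. In every $\eps$-extension for player~2 with $\eps<\frac18$, this pair can be completed to an equilibrium, by letting the additional players play an equilibrium among themselves. So $K$ is stable for player~2. The equilibrium $x=(1,0)$, $y=(\frac12,\frac12,0)$ shows in the same way that $K$ is stable for player~1. By \Cref{thm:morse,thm:stability}, its two classes are nonzero elements of groups isomorphic to $\ZZ^2$, and their pairing vanishes.
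\end{example}

\section{Existence of stable components with a given defect}
\label{sec:spheres}

\spheres*

\begin{proof}
Necessity follows from \Cref{thm:stability}. Suppose that $\pi_k^s\ne0$. Put $q=k+3$, and choose a map $\mathbb S^{q-1+k}\to\mathbb S^{q-1}$ that represents a nonzero element of $\pi_k^s$. Approximate it to within Euclidean distance $\frac12$ by a homogeneous circuit with rational coefficients, using \Cref{lem:circuits}. Let $\ell_1,\dots,\ell_r$ and $L$ be the linear maps of the circuit, and let $\varphi\colon\RR^{q+k}\to\RR^q$ be the map it computes.

The map $\varphi$ is positively homogeneous and vanishes only at the origin. For $\rho>0$, the set $Z=\{\|\varphi\|\le\rho\}$ is compact and has diameter $O(\rho)$. Radial rescaling identifies $(Z^d,\partial Z^d)$ with a ball and its boundary sphere. On this sphere, $\varphi^d$ represents the $d$-fold suspension of the chosen map, which is not null-homotopic. Hence $\varphi\colon Z\to[-\rho,\rho]^q$ is stably essential.

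We construct a game with \emph{main rows} $0,1,\dots,q+k$, \emph{main columns} $0,1,\dots,q$, and one \emph{gate row} and one \emph{gate column}, both called $a'$, for each $a=1,\dots,r$. For a mixed strategy $x$, put $\xi_i=x_i-x_0$ for $1\le i\le q+k$, and $z_a=x_{a'}$. The payoffs are given by the linear forms
\[
\begin{aligned}
(Ay)_i&=y_i&&(0\le i\le q),&\qquad(B^\top x)_0&=0,\\
(Ay)_i&=y_0&&(q<i\le q+k),&(B^\top x)_j&=L_j(\xi,z)\quad(1\le j\le q),\\
(Ay)_{a'}&=y_{a'},&&&(B^\top x)_{a'}&=\ell_a(\xi,z)-z_a.
\end{aligned}
\]
We suppress the rational constant that is added to make all entries positive. Let $x^*$ be uniform on the main rows, and put
\[
Y^*=\{y\in\Delta_n:y_0=\dots=y_q\ge y_{a'}\text{ for all }a\},\qquad K=\{x^*\}\times Y^*.
\]

All columns pay $0$ against $x^*$, and all main rows are best responses to $y\in Y^*$. So $K$ consists of equilibria. Conversely, let $(x,y)$ be an equilibrium that uses every main row. Then $y\in Y^*$, so every main column is used. This gives $L(\xi,z)=0$ and $\ell_a(\xi,z)\le z_a$ for all $a$. If $z_a>0$, then $y_{a'}=y_0>0$, and hence $\ell_a(\xi,z)=z_a$. Thus $z$ is the vector of gate values on input $\xi$, and $\varphi(\xi)=0$. It follows that $\xi=0$, $z=0$ and $x=x^*$.

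The compact convex set $K$ is therefore open in the set of equilibria, and is a component. Its quasi-strict equilibria are those with $0<y_{a'}<y_0$ for all $a$. They use the main rows and all columns, and $\dim Y^*=r$. By \Cref{eq:defect} their defect is
\[
(q+k+1-0)-(q+1+r-r)=k.
\]

It remains to prove that $K$ is stable for player~2. Let $\rho$ be small, and let $\eps$ be small in terms of $\rho$ and the circuit. Take any $\eps$-extension, with $g(x,w)$ and $h(x,y,w)$ as in the first part of the proof of \Cref{prop:criterion}. Introduce a variable $b_j\in[-2\eps,2\eps]$ for each column $j\ne0$ and a variable $\theta_a\in[0,1]$ for each gate. For $\xi\in Z$, define recursively
\[
\tau_a=\ell_a(\xi,z_1,\dots,z_{a-1})+b_{a'},\qquad z_a=\max\{0,\tau_a\}.
\]
These gate values differ by $O(\eps)$ from those of the unperturbed circuit. Hence
\[
\gamma=L(\xi,z)+(b_1,\dots,b_q)-\varphi(\xi)
\]
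satisfies $\|\gamma\|<\rho$. Let $x$ be the unique vector with $\one^\top x=1$ that has the given values of $\xi$ and $z$. It lies in $\Delta_m$, within $O(\rho+\eps)$ of $x^*$. Let $y\in Y^*$ be the point with $y_{a'}=\theta_ay_0$ for all $a$. Apply \Cref{lem:solve} to $\varphi$, with the variables $(b,\theta,w)$. We obtain a solution of
\[
\varphi(\xi)+\gamma=0,\qquad b_j=g_j(x,w)-g_0(x,w),\qquad\theta_a=\clip(\theta_a+\tau_a),\qquad w=h(x,y,w).
\]

At this solution all main columns give player~2 the same payoff. Gate column $a'$ gives that payoff plus $\tau_a-z_a=\min\{\tau_a,0\}$. If it is used, then $\theta_a>0$, so $\tau_a\ge0$ and the column is a best response. The main rows are best responses because $y\in Y^*$. If gate row $a'$ is used, then $\tau_a>0$, so $\theta_a=1$ and this row is a best response as well. The additional players play best responses because $w=h(x,y,w)$. Thus $(x,y,w)$ is an equilibrium of the extension, and $(x,y)$ is within $O(\rho+\eps)$ of $K$. The implied constants depend only on the circuit, so $K$ is stable for player~2.
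\end{proof}

\end{document}
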